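# Boundedness of Three-Dimensional Energy-Preserving Quadratic Dynamics Beyond Polynomial Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic systems with an energy-preserving nonlinearity are standard reduced models of incompressible flow. Their boundedness is usually certified with the quadratic Lyapunov function of Schlegel and Noack. Liao, Hemati and Seiler found a bounded three-state system that fails this test, and certified it with a quartic function. We show that raising the degree does not close the gap. For every nonzero nonlinearity in three dimensions, we give an explicit condition that is necessary and sufficient for boundedness, provided the linear part avoids an explicit set of measure zero. A dichotomy follows. If the nonlinearity does not vanish on a plane, the Schlegel–Noack test is exact for almost every linear part. If it does, there is a nonempty open set of linear parts for which the system is bounded but has no polynomial Lyapunov function of any degree. For the Lorenz nonlinearity, rational Lyapunov functions can fail as well. Examples are the classical Chen and Lü systems and an explicit globally asymptotically stable system.

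## 1 Introduction

Galerkin models of incompressible flow are quadratic systems whose nonlinearity exchanges energy between modes without creating it. Such a model is useful over long times only if its solutions stay bounded. Schlegel and Noack [16] showed that this holds when the energy about a shifted origin decreases at large amplitude. Their test is a semidefinite program [12], and it has been extended from spheres to ellipsoids [6]. In three dimensions, an earlier sufficient condition is due to Bose, Cover and Reneke [8].

Liao, Hemati and Seiler [13] proved that the non-strict Schlegel–Noack condition is necessary for two states but not for three. They left open how to close the resulting gap. Their counterexample has a quartic Lyapunov function, which suggests searching over polynomials of higher degree, as is done in [9, 3]. General polynomial systems need not have polynomial or rational Lyapunov functions [2, 1, 18]. However, the quadratic example in [2] relies on a nonlinearity that produces energy. For individual models such as the Chen system, boundedness has been studied with specially designed Lyapunov arguments [14, 5].

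This paper makes two contributions. First, we decide boundedness in three dimensions for every nonzero nonlinearity, every constant term, and almost every linear part. Second, we prove that for each nonlinearity either spheres suffice for almost every bounded system, or polynomials of all degrees fail on an open set of bounded systems. The second case occurs exactly when the nonlinearity vanishes on a plane, as it does in [13] and in the Lorenz equations.

Section 2 gives canonical forms and states the results. Section 3 develops tools for the large-amplitude dynamics. Section 4 proves the boundedness criterion. Section 5 treats polynomial and rational Lyapunov functions, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Dynamics and Boundedness

We consider

$$\dot x=c+Lx+\phi(x),\qquad x\in\mathbb R^3,\tag{1}$$

where $L=(l_{ij})$, $\phi_i(x)=x^\top Q^{(i)}x$ with $Q^{(i)}$ symmetric, and $x^\top\phi(x)=0$ for all $x$. We assume $\phi\not\equiv0$. Solutions exist for all time because $\phi$ does not enter the energy balance.

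**Definition 1 (Boundedness).** The system is *bounded* if there are $\beta>0$ and a function $T$ such that every solution satisfies $\|x(t)\|\le\beta$ for $t\ge T(\|x(0)\|)$.

**Definition 2 (Lyapunov Function).** A *Lyapunov function* is a $C^1$ function $V$, defined outside some ball, such that $\dot V\le0$ there and $V(x)\to\infty$ as $\|x\|\to\infty$. It is *rational* if it is a quotient of polynomials whose denominator has no zeros outside a ball.

Definition 2 does not require strict decrease, which strengthens our nonexistence results. The Schlegel–Noack condition is

$$A_s(m):=\tfrac12(L+L^\top)-\sum_i m_iQ^{(i)}\prec0\quad\text{for some }m\in\mathbb R^3.\tag{2}$$

It implies boundedness, with Lyapunov function $\|x-m\|^2$ [16].

### 2.2 Canonical Forms

**Lemma 1.** *There is a matrix $B$ with $\phi(x)=x\times Bx$. Either $\phi$ vanishes on only finitely many lines (Type 0), or it vanishes on a plane and an invertible linear change of coordinates gives*

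$$\phi(x)=\ell(x)\,(0,\,-x_3,\,x_2)^\top,\qquad 
\ell(x)=\begin{cases}x_1&\text{(Type I)},\\ x_2&\text{(Type II)},\\ x_2-x_1&\text{(Type III)}.\end{cases}\tag{3}$$

**Proof.** The energy-preserving quadratic fields form a space of dimension $18-10=8$. The map $B\mapsto x\times Bx$ has kernel $\mathbb RI$, so it is onto this space. The nonzero zeros of $\phi$ are the real eigenvectors of $B$.

If there are infinitely many eigenlines, then $B-\mu I$ has rank one for some $\mu$. After a rotation, $\phi=(q_1x_1+q_2x_2)(0,-x_3,x_2)^\top$. Rescaling $x_1$ and the pair $(x_2,x_3)$ gives (3). $\blacksquare$

Linear changes of coordinates preserve boundedness and the existence of polynomial or rational Lyapunov functions. We therefore use (3) from now on. Type I is the Lorenz nonlinearity. Type II is the two-state nonlinearity of [13] with one additional linear state.

### 2.3 The Boundedness Index

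For each type we define a class of *regular* matrices $L$ and an index $\nu(L)$.

**Type 0.** The matrix $L$ is regular if, at each unit zero $v$ of $\phi$, the vectors $v$, $Lv$ and the range of the Jacobian $\phi'(v)$ together span $\mathbb R^3$. Set

$$\nu=\max\{v^\top Lv:\ \|v\|=1,\ \phi(v)=0\}.$$

**Type I.** The matrix $L$ is regular if $(l_{12},l_{13})\ne0$. Rotating and scaling $(x_2,x_3)$ leaves $\phi$ unchanged, so we normalize $l_{12}=1$ and $l_{13}=0$. Then put $a=-l_{11}$ and $b=-l_{33}$.

For $-1<h<1$, let $Z(h)=2\mathbf E/\mathbf K-1$, where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals with parameter $k^2=(1+h)/2$. For $a,b>0$ define

$$\Theta(a,b)=b\,\frac{1-2hZ(h)}{2+2hZ(h)},\quad\text{where }(b-2a)Z(h)=2ah\text{ and }Z(h)>0.\tag{4}$$

Lemma 6 shows that this $h$ exists and is unique. Set $\nu=l_{22}-\Theta(a,b)$ if $a,b>0$, and $\nu=\max\{-a,-b\}$ otherwise.

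**Type II.** Let $\hat L=\begin{bmatrix}l_{11}&l_{13}\\ l_{31}&l_{33}\end{bmatrix}$. The matrix $L$ is regular if $l_{13}l_{21}l_{31}\ne0$ and $\hat L$ has distinct eigenvalues. The *exponents* are $l_{11}$ and the real eigenvalues of $\hat L$, if any. Let $\nu$ be the largest exponent.

**Type III.** For $\frac12<s<1$ and $\tau\in\mathbb R$, define

$$\begin{aligned}
\alpha_1(s)&=l_{11}+l_{12}(2-1/s),&\beta_1(s)&=(l_{21}+l_{22})s+l_{33}(1-s),\\
\alpha_2(\tau)&=l_{11}+l_{12}+l_{13}\tau,&\beta_2(\tau)&=\frac{l_{21}+l_{22}+(l_{23}+l_{31}+l_{32})\tau+l_{33}\tau^2}{1+\tau^2}.
\end{aligned}$$

The equations $\alpha_i=\beta_i$ reduce to a quadratic and a cubic. The matrix $L$ is regular if $l_{13}\neq0$, $l_{11}+l_{12}\ne l_{21}+l_{22}$, and the roots in the stated ranges are simple. The *exponents* are $l_{11}$ and the values of $\alpha_i$ at these roots. Let $\nu$ be the largest exponent.

### 2.4 Main Results

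The first theorem gives the boundedness criterion.

**Theorem 1.** *Let $L$ be regular and let $c$ be arbitrary. If $\nu(L)<0$, then (1) is bounded. If $\nu(L)>0$, then (1) has an exponentially growing solution. For each $\phi$, the matrices that are not regular or have $\nu(L)=0$ form a set of measure zero.*

The second theorem compares this criterion with Lyapunov methods.

**Theorem 2.** *Fix a nonzero energy-preserving quadratic $\phi$ on $\mathbb R^3$.*

*(a) If $\phi$ does not vanish on a plane, then for almost every $L$ and every $c$, system (1) is bounded if and only if (2) holds.*

*(b) If $\phi$ vanishes on a plane, there is a nonempty open set of matrices $L$ such that, for every $c$, system (1) is bounded and has no polynomial Lyapunov function.*

For the Lorenz nonlinearity, neither rational functions nor global stability remove the obstruction.

**Theorem 3.** *A regular Type I system with $b\ne2a$ and $2l_{22}>b$ has no rational Lyapunov function. This applies to*

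$$\dot x_1=-3x_1+x_2,\qquad \dot x_2=-9x_1+\tfrac32x_2-x_1x_3,\qquad \dot x_3=-2x_3+x_1x_2,\tag{5}$$

*whose origin is globally asymptotically stable.*

## 3 Dynamics at Large Amplitude

### 3.1 Fast and Slow Variables

For Types I–III we assign weights to the coordinates and identify a fast part $F_0$ and a slow part $F_1$ of the vector field. Acting on functions as derivations, $F_0$ raises weighted degree by one, $F_1$ preserves it, and all remaining terms lower it. Write $R=r^2=x_2^2+x_3^2$.

For Types II and III the weights are $(1,1,1)$, and

$$F_0=\phi,\qquad F_1=Lx,\qquad \rho=\|x\|,\qquad \sigma=x_1/\rho.$$

For Type I the weights are $(1,2,2)$, and

$$\begin{gathered}F_0=(x_2,\,-x_1x_3,\,x_1x_2),\qquad F_1=(-ax_1,\ l_{22}x_2+l_{23}x_3,\ l_{32}x_2-bx_3),\\
H=\tfrac12x_1^2-x_3,\qquad \rho=(H^2+R)^{1/4},\qquad\sigma=H/\rho^2 .\end{gathered}$$

In each case $\rho$ and $\sigma$ are smooth away from the origin, have weighted degrees one and zero, and are conserved by $F_0$. Let $u$ be the projection of $x$, by weighted dilation, onto the compact surface $S=\{\rho=1\}$. Let $G$ and $D$ be the restrictions of $F_1\rho$ and $F_1\sigma$ to $S$. For $\rho\ge1$ and smooth $\varphi$ on $S$,

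$$\dot\rho/\rho=G(u)+O(1/\rho),\qquad\dot\sigma=D(u)+O(1/\rho),\qquad \tfrac{d}{dt}\varphi(u)=\rho\,F_0\varphi(u)+O(1).\tag{6}$$

Angle brackets denote the average under an ergodic probability measure of $F_0$. We write $f=\langle D\rangle$ and $g=\langle G\rangle$. These are the averaged drift of $\sigma$ and the averaged growth rate of $\rho$.

### 3.2 A Sufficient Condition for Boundedness

The next lemma uses the occupation-measure approach to averaging, as in [4]. It requires no regularity of the fast orbits.

**Lemma 2.** *Let $\Psi,\Gamma:S\to\mathbb R$ be bounded, with $\Gamma$ upper semicontinuous, and put $U=\log\rho+\Psi(u)$. Suppose that $\langle\Gamma\rangle<0$ for every ergodic measure, and that*

$$U(x(1))-U(x(0))\le\int_0^1\Gamma(u(t))\,dt+o(1)\quad\text{as }\rho(x(0))\to\infty.\tag{7}$$

*Then (1) is bounded.*

**Proof.** Take any sequence of solutions with $\rho(x(0))\to\infty$. Along a subsequence, the occupation measures of $u(t)$ on $[0,1]$ converge weakly to a probability measure $\mu$. By (6) and integration by parts,

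$$\int_0^1F_0\varphi(u)\,dt=\int_0^1\rho^{-1}\tfrac d{dt}\varphi(u)\,dt+o(1)=o(1)$$

for every smooth $\varphi$. Hence $\mu$ is invariant under $F_0$, and ergodic decomposition gives $\int\Gamma\,d\mu<0$. By semicontinuity, the left side of (7) has negative upper limit along the subsequence.

Since the sequence was arbitrary, there are $\eta,\rho_1>0$ such that $U(x(1))\le U(x(0))-\eta$ whenever $\rho(x(0))\ge\rho_1$. The other initial states form a bounded set. Setting $U(0)=-\infty$, we get a constant $M$ with

$$U(x(k+1))\le\max\{U(x(k))-\eta,\ M\}$$

for all solutions and all integers $k\ge0$. Since $\Psi$ is bounded and $1+\rho$ grows by a bounded factor in unit time, Definition 1 holds. $\blacksquare$

### 3.3 Two Sufficient Conditions for Growth

A *sheet* is a region of $S$ with smooth coordinates $(\sigma,\theta)$, with $\sigma$ in an open interval, in which $F_0=\omega(\sigma,\theta)\partial_\theta$ and one of the following holds:

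1. $\theta$ ranges over a circle and $\omega\ne0$. This is a family of periodic orbits.
2. $|\theta|\le\theta_0$ and $\omega$ is $-\theta$ times a smooth positive function. This is a family of attracting equilibria.

On a sheet, $f$ and $g$ are smooth functions of $\sigma$. For smooth $A$, the function $C_A=\int_0^\theta(\langle A\rangle-A)\,\omega^{-1}d\theta$ is smooth and satisfies $F_0C_A=\langle A\rangle-A$. By (6), the corrected variables $\tilde\sigma=\sigma+C_D/\rho$ and $\xi=\log\rho+C_G/\rho$ satisfy

$$\dot{\tilde\sigma}=f(\tilde\sigma)+O(1/\rho),\qquad\dot\xi=g(\tilde\sigma)+O(1/\rho),\tag{8}$$

uniformly on compact parts of the sheet.

**Lemma 3.** *If $f$ has a simple zero $\sigma_*$ on a sheet and $g(\sigma_*)>0$, then (1) has an exponentially growing solution.*

**Proof.** We use Ważewski's argument. Choose $\sigma_1<\sigma_*<\sigma_2$ with $f(\sigma_1)f(\sigma_2)<0$ and $g>0$ on $[\sigma_1,\sigma_2]$. Consider the set of states over the sheet with $\sigma_1\le\tilde\sigma\le\sigma_2$ and $\xi\ge M$.

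For large $M$, $\dot\xi$ is bounded below by a positive constant on this set. The faces $|\theta|=\theta_0$, if present, are crossed inward. The two faces $\tilde\sigma=\sigma_i$ are crossed transversally, either both inward or both outward.

In the first case the set is forward invariant. In the second, take an arc in the set joining these two faces. The points of the arc that exit through each face form disjoint, nonempty, relatively open sets. By connectedness, some point never exits. In both cases $\xi$ grows at least linearly along some solution. $\blacksquare$

The second condition is proved in Appendix A.

**Lemma 4.** *Consider an analytic system*

$$\dot\epsilon=-\epsilon\,\Lambda(\epsilon,w),\qquad\epsilon\,\dot w=\Phi(\epsilon,w),\qquad w\in\mathbb R^2.\tag{9}$$

*Suppose $w_0$ is an isolated zero of $\Phi(0,\cdot)$, the $2\times3$ Jacobian of $\Phi$ has rank two at $(0,w_0)$, and $\Lambda(0,w_0)>0$. Then some solution with $\epsilon\ne0$ tends to $(0,w_0)$ as $t\to\infty$, and $|\epsilon|$ decays exponentially.*

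## 4 Analysis of Three-Dimensional Systems

### 4.1 Type 0

The next lemma holds for all four types. The hypothesis of part (a) is the condition of Bose, Cover and Reneke [8]. We include a short duality proof.

**Lemma 5.** *(a) If $v^\top Lv<0$ at every unit zero $v$ of $\phi$, then (2) holds.*

*(b) Let $v$ be an isolated zero of $\phi$ on the unit sphere such that $v$, $Lv$ and the range of $\phi'(v)$ span $\mathbb R^3$. If $v^\top Lv>0$, then (1) has an exponentially growing solution.*

**Proof.** (a) If (2) fails, separation gives $X\succeq0$, $X\ne0$, with $\operatorname{tr}(Q^{(i)}X)=0$ for all $i$ and $\operatorname{tr}(LX)\ge0$. Since $\phi=x\times Bx$, the three equalities say that $BX$ is symmetric.

Write $X=PP^\top$ with $P$ of full column rank. Symmetry of $BPP^\top$ gives $BP=PC$ with $C$ symmetric. After diagonalizing $C$ orthogonally, we may assume that the columns $v_j$ of $P$ are eigenvectors of $B$. Then $\operatorname{tr}(LX)=\sum_jv_j^\top Lv_j<0$, a contradiction.

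(b) Write $x=w/\epsilon$ with $\|w\|=1$, allowing either sign of $\epsilon$. This gives (9) on the sphere, with

$$\Lambda=w^\top(Lw+\epsilon c),\qquad\Phi=\phi(w)+(I-ww^\top)(Lw+\epsilon c).$$

The spanning assumption is the rank condition at $(0,v)$, so Lemma 4 applies in a local chart. $\blacksquare$

For Types I and III, part (b) applies to $v=e_1$ whenever $l_{11}>0$, because $\phi'(e_1)$ is invertible on $e_1^\perp$.

### 4.2 Type I

Here the fast flow is a pendulum. The same reduction underlies the high Rayleigh number analysis of the Lorenz equations [15, 17].

By homogeneity we may compute averages on $r=1$. Put $(x_2,x_3)=(-\sin\vartheta,\cos\vartheta)$. Then $F_0$ becomes $\dot\vartheta=x_1$, $\dot x_1=-\sin\vartheta$, with energy $h=H/r\ge-1$. The ergodic measures are carried by one equilibrium if $h=\pm1$, one periodic orbit if $|h|<1$, and two mirror-image periodic orbits if $h>1$.

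Let $Z=\langle x_3\rangle$ and $Y=\langle x_2^2\rangle$. For $|h|<1$ we have $x_3=2\operatorname{dn}^2-1$ in terms of the Jacobi function, so $Z$ is the function in (4). For $h>1$ we have $Z<0$, since the invariant density is proportional to $(h+\cos\vartheta)^{-1/2}$. Symmetry gives $\langle x_2\rangle=\langle x_2x_3\rangle=0$. The identity

$$F_0(x_1x_2)=x_2^2-x_1^2x_3=3x_2^2-2R-2Hx_3\tag{10}$$

and the definition of $H$ give

$$\begin{gathered}\langle x_1^2\rangle=2(h+Z),\qquad Y=\langle x_1^2x_3\rangle=\tfrac23(1+hZ),\\
\langle F_1H\rangle=(b-2a)Z-2ah,\qquad\langle F_1r\rangle=(l_{22}+b)Y-b.\end{gathered}\tag{11}$$

The following properties are proved in Appendix B.

**Lemma 6.** *On $(-1,1)$, the function $Z$ is decreasing and has a zero $h_0>0$. On $(-1,h_0)$, the function $q=h/Z$ satisfies $q'>0$ and has range $(-1,\infty)$. On the same interval,*

$$\Xi:=\frac{q'}{1+q}+\frac{qY'}{Y}>0.$$

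**Lemma 7.** *A regular Type I system is bounded if $\nu<0$ and has an exponentially growing solution if $\nu>0$.*

**Proof.** If $a<0$, apply Lemma 5(b) at $e_1$. If $b<0$, put $x=(w_1,\,w_2/\epsilon,\,1/\epsilon^2)$. This gives (9) with

$$\Lambda=-b/2+O(\epsilon),\qquad\Phi=(w_2,\ l_{23}-w_1)+O(\epsilon),$$

and Lemma 4 applies. Assume from now on that $a,b>0$.

*Zeros of the drift.* On the level $r=0$, that is $\sigma=1$, we have $f=0$ and $g=-a<0$. Together with (11), this shows that all invariant measures on a level set of $\sigma$ give the same $f$ and $g$. Weak limits of invariant measures are invariant, so $f$ and $g$ are continuous functions of $\sigma$.

For $r>0$, $f$ is a positive multiple of $\hat f(h)=\langle F_1H\rangle-h\langle F_1r\rangle$. At a zero of $\hat f$ we have $2g=\langle F_1r\rangle$. Thus $f=0$ and $g=\lambda$ hold exactly when

$$(b+2\lambda)Z=2(a+\lambda)(h+Z),\qquad(l_{22}+b)Y=b+2\lambda.\tag{12}$$

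Suppose $\lambda\ge0$. The second equation gives $Y>0$, so the orbit is not an equilibrium and $h+Z>0$. The first equation then gives $Z>0$, so $h\in(-1,h_0)$. It can be rewritten as

$$q(h)=\frac{b-2a}{2(a+\lambda)}.$$

By Lemma 6, this determines a smooth function $h(\lambda)$. The second equation becomes

$$l_{22}+b=M(\lambda):=\frac{b+2\lambda}{Y(h(\lambda))}.$$

Using $b+2\lambda=2(a+\lambda)(1+q)$ and $h'=-q/((a+\lambda)q')$, we find

$$\frac{M'}{M}=\frac{\Xi}{(a+\lambda)q'}>0.$$

Also $M(0)=b+\Theta(a,b)$, and $M\to\infty$ because $Y\le1$.

*The case $l_{22}<\Theta$.* System (12) has no solution with $\lambda\ge0$, so $g<0$ wherever $f=0$. By compactness, $g-Kf^2<0$ everywhere for some $K>0$. Take $\Psi=\psi(\sigma)$ with $\psi'=-Kf$, and $\Gamma=G+\psi'(\sigma)D$. Then (7) follows from (6), and Lemma 2 gives boundedness.

*The case $l_{22}>\Theta$.* System (12) has a solution with $\lambda>0$, and it lies on the sheet of periodic orbits $|h|<1$. Differentiating (11) and using (12) gives

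$$\hat f'(h)=-2Z(a+\lambda)(1+q)\,\Xi<0.$$

The zero is simple, so Lemma 3 applies. $\blacksquare$

We record two bounds for later use:

$$\Theta(a,b)>a-b,\qquad\qquad\Theta(a,b)>b/2\quad\text{if }b<2a.\tag{13}$$

Indeed, $\Theta=b/Y-b$ at the level $h$ in (4). There $Y\le\langle x_1^2\rangle=bZ/a<b/a$. If $b<2a$, then $h<0$ and so $Y<2/3$.

### 4.3 Types II and III

Put $(x_2,x_3)=r(\cos\vartheta,\sin\vartheta)$. The fast flow fixes $x_1$ and $r$, and satisfies $\dot\vartheta=\ell$ with $\partial_\vartheta\ell=-x_3$. Let $\sigma_0=1$ for Type II and $\sigma_0=1/\sqrt2$ for Type III.

For $|\sigma|<\sigma_0$, the level circle contains two equilibria $u_\pm(\sigma)$, labelled by the sign of $x_3$. They carry its only ergodic measures, and $u_+$ is attracting. For $|\sigma|\ge\sigma_0$, the level set is a point, a periodic orbit, or a circle with one equilibrium, so it has exactly one invariant measure. We obtain continuous functions $f_\pm,g_\pm$ on $[-1,1]$, and the two branches agree for $|\sigma|\ge\sigma_0$.

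For regular Type II systems we assume $l_{31}<0$. This can be arranged by $x_1\mapsto-x_1$, which preserves $\phi$ and $\nu$.

**Lemma 8.** *Let $L$ be regular.*

*(a) The values of $g_\pm$ at the zeros of $f_\pm$ are the exponents. Each exponent other than $l_{11}$ is attained at a simple zero on a sheet.*

*(b) For Type II, $f_+>0$ just to the right of $\sigma=-1$. For Type III, $f_\pm(\sigma_0)=-f_\pm(-\sigma_0)\ne0$.*

**Proof.** At $\sigma=\pm1$ we have $f=0$ and $g=l_{11}$.

For Type II, the equilibria form the circle $x_2=0$. Write $\hat u=(u_1,u_3)$. Then $g=\hat u^\top\hat L\hat u$, and $f$ is the first component of the tangent vector $\hat L\hat u-g\hat u$. For $u_3\ne0$, it vanishes exactly at the eigenvectors of $\hat L$. Every eigenvector has $u_3\ne0$ because $l_{31}\ne0$, and we may choose it with $u_3>0$. The zeros are simple because the eigenvalues are distinct. Near $-e_1$ we have $f=-l_{31}u_3+O(u_3^2)$, which gives (b).

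For Type III and $0<|\sigma|<1$, let $\alpha=\langle F_1x_1\rangle/x_1$ and $\beta=\langle F_1r\rangle/r$. Then

$$f=\sigma(1-\sigma^2)(\alpha-\beta),\qquad g=\sigma^2\alpha+(1-\sigma^2)\beta.$$

At the equilibria proportional to $(1,1,\tau)$ we have $(\alpha,\beta)=(\alpha_2,\beta_2)(\tau)$. The value $\tau=0$ corresponds to $\sigma=\pm\sigma_0$ and gives (b). For $\tau\ne0$, one of the two antipodal equilibria is attracting. At the remaining equilibria $\pm e_3$, we have $f=\pm l_{13}\ne0$.

On a periodic orbit, write $x_1=r(1+z^2)/(2z)$ with $0<|z|<1$. The invariant density is proportional to the Poisson kernel $(1+z^2-2z\cos\vartheta)^{-1}$. Hence $\langle e^{ik\vartheta}\rangle=z^k$ for $k\ge0$. With $s=(1+z^2)/2$, this gives $(\alpha,\beta)=(\alpha_1,\beta_1)(s)$. Part (a) follows. $\blacksquare$

The two branches require different Lyapunov-like functions. We join them by a jump across a surface that large solutions cross in only one direction.

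**Lemma 9.** *A regular Type II or III system is bounded if $\nu<0$ and has an exponentially growing solution if $\nu>0$.*

**Proof.** Suppose first that $\nu>0$. If an exponent other than $l_{11}$ is positive, use Lemmas 8 and 3. If $l_{11}>0$ in Type III, use Lemma 5(b). If $l_{11}>0$ in Type II, put $x=(1/\epsilon^2,\,w_1/\epsilon,\,w_2/\epsilon)$. This gives (9) with

$$\Lambda=l_{11}/2+O(\epsilon),\qquad\Phi=(l_{21}-w_1w_2,\ l_{31}+w_1^2)+O(\epsilon).$$

The zero $w_1=\sqrt{-l_{31}}$, $w_2=l_{21}/w_1$ has Jacobian determinant $2w_1^2\ne0$, so Lemma 4 applies.

Now suppose $\nu<0$.

*Step 1: two ordered functions.* By Lemma 8(a) and compactness, the functions $p_\pm=-Kf_\pm$ satisfy

$$g_\pm+p_\pm f_\pm<0\quad\text{on }[-1,1]\tag{14}$$

for large $K$. A uniformly small continuous modification preserves (14) and makes $p_+=p_-$ for $|\sigma|\ge\sigma_0-\delta$, for some $\delta>0$. We may shrink $\delta$ freely.

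Choose continuous functions $\chi_1,\chi_2\ge0$ of unit integral, compactly supported in $(-\sigma_0,-\sigma_0+\delta)$ and $(\sigma_0-\delta,\sigma_0)$ respectively. Set

$$k_1=\int|p_--p_+|,\qquad k_2=\begin{cases}0&\text{(Type II)},\\ k_1+\int(p_--p_+)&\text{(Type III)},\end{cases}\qquad\chi=k_1\chi_1-k_2\chi_2.$$

Then $k_1,k_2\ge0$. For small $\delta$, Lemma 8(b) shows that either $\chi f_+\ge0$ everywhere or $\chi f_-\le0$ everywhere. In the first case replace $p_+$ by $p_+-\chi$. Otherwise replace $p_-$ by $p_-+\chi$. Either change preserves (14) and adds $\chi$ to $p_--p_+$.

Let $\psi_\pm(\sigma)=\int_{-1}^\sigma p_\pm$. By the choice of $k_1$ and $k_2$, we have $\psi_-\ge\psi_+$, with equality outside a compact interval $J$. Here $J\subset(-1,1]$ for Type II and $J\subset(-\sigma_0,\sigma_0)$ for Type III.

*Step 2: a one-way surface.* For Type III, let $\zeta=x_3$. On $\zeta=0$,

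$$\dot\zeta=x_2(x_2-x_1)+O(1+\rho).$$

If also $\sigma\in J$, then $|x_1|/|x_2|$ is at most a constant less than one. Hence $\dot\zeta>0$ for large $\rho$.

For Type II, let $\zeta=x_3+kx_2$, where $l_{31}+kl_{21}=1$. On $\zeta=0$,

$$\dot\zeta=(1+k^2)x_2^2+x_1+O(1+|x_2|).$$

This is positive for large $\rho$ if $x_1\ge0$. If $x_1<0$ and $\sigma\in J$, then $|x_2|$ is at least a fixed multiple of $\rho$, so it is again positive for large $\rho$.

*Step 3: application of Lemma 2.* Let $\Psi=\psi_+(\sigma)$ where $\zeta\ge0$, and $\Psi=\psi_-(\sigma)$ where $\zeta<0$. Let $\Gamma=G+p_\pm(\sigma)D$ where $\pm\zeta>0$, and let $\Gamma$ be the larger of these two values where $\zeta=0$. Then $\Gamma$ is upper semicontinuous.

The sign of $\zeta$ at $u_\pm$ is $\pm$, and $p_+=p_-$ for $|\sigma|\ge\sigma_0$. Thus (14) gives $\langle\Gamma\rangle<0$ for every ergodic measure.

Consider a solution on $[0,1]$ with $\rho(x(0))$ large. By Step 2, the times at which $\zeta=0$ and $\sigma\in J$ form a compact discrete set, hence a finite one. At these times $\Psi$ changes from $\psi_-$ to $\psi_+$, so $U$ does not jump upward. At all other times $\dot U=\Gamma(u)+O(1/\rho)$. This proves (7), and the system is bounded. $\blacksquare$

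### 4.4 Proof of Theorem 1

Lemmas 5, 7 and 9 prove the two implications. It remains to show that the exceptional set has measure zero.

For Type 0, let $v$ be a unit zero, with $Bv=\mu v$. Then $\phi'(v)w=v\times(B-\mu I)w$, and $B-\mu I$ has rank two. Hence $v$ and the range of $\phi'(v)$ span at least a plane, and regularity at $v$ fails at most on a hyperplane of matrices. For the other types, the non-regular matrices lie in a proper algebraic set by definition.

For Types 0, II and III, regularity is preserved under $L\mapsto L+tI$, and $\nu(L+tI)=\nu(L)+t$. So $\{\nu=0\}$ has measure zero by Fubini's theorem.

For Type I, $\nu=0$ requires $a=0$, $b=0$ or $l_{22}=\Theta(a,b)$. For a fixed first row of $L$, the normalization is a linear isomorphism on the remaining entries. Fubini's theorem applies again. $\blacksquare$

## 5 Bounded Systems without Polynomial Lyapunov Functions

The leading part of a polynomial Lyapunov function must be conserved by the fast flow. This forces it to be an even function of $x_1$ in Types II and III, and of $H$ in Type I. An obstruction arises when the slow dynamics drive that quantity through zero while the amplitude is growing.

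### 5.1 The Obstruction

**Lemma 10.** *A Type II or III system with $l_{13}\ne0$ and $l_{33}>0$ has no polynomial Lyapunov function.*

**Proof.** Suppose $V$ is one, of degree $d$, and let $W$ be its leading homogeneous part. Then $W\ge0$, and $d$ is even and positive. The form $F_0W$ is nonpositive and has odd degree, so it vanishes. Since $F_0=\ell\,\partial_\vartheta$, the form $W$ is a polynomial in $x_1$ and $R$. Hence

$$W=x_1^jR^n\,\Omega(x_1^2/R),\qquad\Omega(0)\ne0,\quad j+2n=d,$$

with $\Omega$ a polynomial.

The degree-$d$ part of $\dot V$ is $F_1W+F_0V_{d-1}$, where $V_{d-1}$ is the next homogeneous part of $V$. It must be nonpositive. On the plane $\ell=0$ the field $F_0$ vanishes, so $F_1W\le0$ there.

At the points of this plane with $x_3=1$ and small $x_1\ne0$, we have $W>0$ and

$$F_1\log W=\frac{j}{x_1}\bigl(l_{13}+O(x_1)\bigr)+2n\,l_{33}+O(x_1).$$

If $j\ne0$, this is positive for small $x_1$ of one sign. If $j=0$, then $n>0$ and it is positive for all small $x_1$. Both cases contradict $F_1W\le0$. $\blacksquare$

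**Lemma 11.** *A regular Type I system with $b\ne2a$ and $2l_{22}>b$ has no rational Lyapunov function.*

**Proof.** Suppose $V=P_1/P_2$ is one. Let $\bar P_i$ be the leading part of $P_i$ for the weights $(1,2,2)$, and let $W=\bar P_1/\bar P_2$ have weighted degree $d$. As $\rho\to\infty$,

$$\rho^{-d}V(x)\to W(u),\qquad\rho^{-d-1}\dot V(x)\to F_0W(u),\tag{15}$$

locally uniformly where $\bar P_2(u)\ne0$. Hence $d>0$, and $W\ge0$ and $F_0W\le0$ on that set.

*The form of $W$.* Take a periodic orbit of $F_0$ that is not contained in $\{\bar P_2=0\}$. Along it, $W$ is a periodic meromorphic function of time that is nonnegative and nonincreasing away from its poles. It has no poles, since it would have to increase to $+\infty$ on approaching one. It is therefore constant. Such orbits are dense, so $F_0W=0$.

Since $x_3=x_1^2/2-H$ and $x_2^2=R-x_3^2$, we can write $W=A_1+x_2A_2$ with $A_1,A_2$ rational in $(x_1,H,R)$. For $|h|<1$, each level set of $(H,R)$ is one closed orbit. It is symmetric under $x_2\mapsto-x_2$, and $x_1$ is not constant on it. Hence $A_2=0$ and $A_1$ does not depend on $x_1$. By homogeneity,

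$$W=H^jR^n\,\Omega(H^2/R),\qquad 2j+4n=d,$$

where $j,n\in\mathbb Z$ and $\Omega$ is rational, finite and nonzero at $0$.

*Growth of $W$.* On $r=1$ with small $h\ne0$, we have $W>0$ and

$$\langle F_1\log W\rangle=\bigl(j/h+O(h)\bigr)\langle F_1H\rangle+\bigl(2n+O(h^2)\bigr)\langle F_1r\rangle.$$

As $h\to0$, (11) gives

$$\langle F_1H\rangle\to(b-2a)Z(0)\ne0,\qquad\langle F_1r\rangle\to(2l_{22}-b)/3>0.$$

If $j\ne0$, then $\langle F_1\log W\rangle>0$ for small $h$ of one sign. If $j=0$, then $n>0$ and the same holds for both signs. Choose $u_0\in S$ on such an orbit with $\bar P_2(u_0)\ne0$, and call the positive average $\gamma$.

*The contradiction.* Start (1) at the dilation of $u_0$ with amplitude $\rho_0\to\infty$. By (8), there is a fixed small $t_1>0$ such that, on $[0,2t_1]$, $\sigma$ stays close to $\sigma(u_0)$ and

$$\log W(x(t))-\log W(x(0))\ge\gamma t/2-o(1).$$

The sheet angle $\theta$ turns at a rate of order $\rho_0$, so it returns to its initial value at some $t\in[t_1,2t_1]$. For $t_1$ small, $u(t)$ then lies in a fixed compact neighborhood of $u_0$ on which $\bar P_2\ne0$ and $W>0$. By (15), $V/W\to1$ at both $x(0)$ and $x(t)$. Thus $V(x(t))>V(x(0))$ for large $\rho_0$, a contradiction. $\blacksquare$

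### 5.2 Proof of Theorem 2

Part (a) follows from Theorem 1 and Lemma 5(a). For part (b), we give an open set of regular matrices for each type. Boundedness then follows from Theorem 1, and nonexistence from Lemma 10 or 11.

For Type I, take $0<b<2a$ and $b/2<l_{22}<\Theta(a,b)$. This set is nonempty by (13). It is open because $\Theta$ and the normalization are continuous.

For Types II and III, take small neighborhoods of

$$L_{\rm II}=\begin{bmatrix}-1&0&3\\1&0&0\\-3&0&2\end{bmatrix},\qquad L_{\rm III}=\begin{bmatrix}-1&0&1\\0&-2&0\\0&0&1\end{bmatrix}.$$

For $L_{\rm II}$, the matrix $\hat L$ has trace $1$ and determinant $7$. Its eigenvalues are not real, so $\nu=l_{11}=-1$.

For $L_{\rm III}$, we have $\alpha_1\equiv-1$, and $\alpha_1=\beta_1$ has the simple root $s=2/3$. The equation $\alpha_2=\beta_2$ is $\tau(\tau-1)^2+1=0$. Its only real root is simple and negative, so $\alpha_2=\tau-1<-1$ there. Thus $\nu=-1$.

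Both matrices are regular and satisfy $\nu<0$, $l_{13}\ne0$ and $l_{33}>0$. These properties persist under small perturbations. $\blacksquare$

### 5.3 Proof of Theorem 3

The first statement is Lemma 11. It applies to (5), where $(a,b,l_{22})=(3,2,\frac32)$. It remains to prove global stability. Put

$$p=x_2-3x_1,\qquad y=x_3-\tfrac12x_1^2,\qquad N=\bigl(p^2+2x_1p+6x_1^2+x_3^2\bigr)^{1/2}.$$

Then $N$ is a norm, $y\le x_3$, and $|x_3|\le N$. Direct calculation gives

$$\begin{gathered}\dot y=2x_1^2-2y=4x_3-6y,\\
N\dot N=-\tfrac12p^2-\tfrac92x_1^2+2x_3^2-4x_3y\le-\tfrac14N^2+\tfrac94x_3^2-4x_3y.\end{gathered}$$

In particular, the region $y\ge0$ is forward invariant. For $x\ne0$,

$$\frac d{dt}\Bigl(N-\frac35y\Bigr)\le-\frac N4+\frac{9x_3^2}{4N}-\frac{4x_3y}{N}-\frac{12}5x_3+\frac{18}5y.\tag{16}$$

Define the continuous function $V=N-\frac35y+\max\{-y,0\}$. It satisfies $V\ge\frac25N$ and $V(0)=0$.

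Suppose $y\ge0$, and let $s=x_3/N\in[0,1]$. The right side of (16) is affine in $y\in[0,x_3]$. At $y=0$ it is at most $-N/4$. At $y=x_3$ it equals

$$N\bigl(-\tfrac14+\tfrac65s-\tfrac74s^2\bigr)\le-\tfrac{31}{700}N.$$

Since $V\le N$ here, $\dot V\le-V/25$.

Suppose $y<0$. Treating $x_3\ge0$ and $y\le x_3<0$ separately, the right side of (16) is at most $-N/4+\frac{21}{20}|y|$. Also $\frac d{dt}|y|\le-2|y|$. Since $V=N+\frac85|y|$ here, $\dot V\le-V/4$.

Thus $V(x(t))\le e^{-t/25}V(x(0))$ along every solution, and the origin is globally asymptotically stable. $\blacksquare$

### 5.4 Consequences

*Higher dimensions.* Appending equations $\dot x_i=-x_i$ to (5) gives a globally stable system with no rational Lyapunov function in every dimension $n\ge3$. Indeed, such a function would restrict to one for (5).

*The Chen and Lü systems.* At their classical parameters [11], these are Type I systems with $(a,b,l_{22})=(35,3,28)$ and $(36,3,20)$. Both satisfy $b/2<l_{22}<a-b$ and $b\ne2a$. By (13) and Theorems 1 and 3, they are bounded and have no rational Lyapunov function.

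*The reach of quartic functions.* The counterexample in [13] is Type I with $(a,b,l_{22})=(3,2,\frac12)$, in the coordinates $(x_3,-3x_2,-3x_1)$. A quartic Lyapunov function exists throughout the range $0\le2l_{22}<b<2a$.

To see this, let $\kappa=2(l_{22}+b)/(3(2a-b))$. Use (10) together with $x_2x_3=F_0(x_1x_3-x_1^3/3)$ and $Hx_2=F_0(Hx_1)$. These identities give a polynomial $V_3$ of weighted degree three such that

$$\frac d{dt}\bigl(R+\kappa H^2+V_3\bigr)=\tfrac23(2l_{22}-b)R-4a\kappa H^2+O(\rho^3).$$

The right side is negative for large $\rho$. For $0<b<2a$ and $l_{22}\ge0$, degree four therefore works for all $l_{22}<b/2$. No polynomial or rational function works for $l_{22}>b/2$, although the system remains bounded for all $l_{22}<\Theta(a,b)$.

## 6 Conclusion

We gave an explicit boundedness criterion for three-dimensional quadratic systems with a nonzero energy-preserving nonlinearity. It is necessary and sufficient for all linear parts outside a set of measure zero. When the nonlinearity does not vanish on a plane, it agrees almost everywhere with the Schlegel–Noack test. When it does, an open set of bounded systems has no polynomial Lyapunov function of any degree.

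The criterion does not decide non-regular matrices or the borderline $\nu=0$. The nonexistence results concern a single polynomial or rational function, and our proofs show that square roots and piecewise definitions can succeed where such a function cannot. Convex searches over these larger classes are a natural next step for higher-dimensional models.

## Appendix A: Proof of Lemma 4

We use the following theorem of Bonckaert [7], extended to all dimensions in [10]. *Suppose a smooth vector field on $\mathbb R^3$ is tangent to a formal curve through an equilibrium, and its Taylor series does not vanish identically along that curve. Then some orbit tends to the equilibrium, in forward or backward time, and is asymptotic to the curve.*

We apply it to $X=-\epsilon^2\Lambda\,\partial_\epsilon+\Phi\cdot\partial_w$, which has the same orbits as (9) where $\epsilon\ne0$. By the rank condition, $\eta=\Phi$ extends to analytic coordinates $(s,\eta)$ centered at $(0,w_0)$. Since $w_0$ is an isolated zero, $\epsilon(s,0)$ vanishes at $s=0$ to some finite order $k\ge1$.

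Consider a formal curve $\eta(s)\in s^{k+1}\mathbb R[[s]]^2$. Along it, $\epsilon$ has order exactly $k$. The curve is tangent to $X$ if

$$\eta=-\Lambda\,\epsilon^2\,w'/\epsilon',\tag{17}$$

where primes denote total derivatives in $s$. The right side has order at least $k+1$.

Now change $\eta$ by $O(s^j)$ with $j\ge k+1$. Then $\epsilon$ and $\epsilon'$ change by factors $1+O(s^{j-k})$, while $\Lambda$ and $w'$ change by $O(s^{j-1})$. The right side of (17) therefore changes by $O(s^{j+1})$. Hence iteration of (17) converges coefficientwise to a formal solution.

Along this solution $\epsilon^2\Lambda\not\equiv0$. The theorem gives an orbit with $\epsilon\ne0$ that tends to $(0,w_0)$. Since $\dot\epsilon=-\epsilon\Lambda$ with $\Lambda>0$ nearby, it does so as $t\to+\infty$ in (9), and $|\epsilon|$ decays exponentially. $\blacksquare$

## Appendix B: Proof of Lemma 6

The standard derivative formulas for $\mathbf K$ and $\mathbf E$ give

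$$2(1-h^2)Z'=-(1+2hZ+Z^2)=-(1-h^2)-(h+Z)^2.\tag{18}$$

Thus $Z'\le-\frac12$. Also $Z\to1$ as $h\to-1$, and $Z\to-1$ as $h\to1$. By (11), $h+Z>0$ and $1+hZ>0$ on $(-1,1)$. Hence $Z$ has a unique zero $h_0$, this zero is positive, and

$$-h<Z\le(1-h)/2.\tag{19}$$

On $(-1,h_0)$ we have $q'=(Z-hZ')/Z^2$. This is positive for $h\ge0$. For $h<0$, (18) gives

$$2(1-h^2)(Z-hZ')=2Z+h(1+Z^2)\ge2(Z+h)>0.$$

The limits of $q$ at the two endpoints are $-1$ and $\infty$.

Finally, $Y'/Y=(Z+hZ')/(1+hZ)$. Substituting (18) gives

$$2Z(h+Z)(1+hZ)\,\Xi=5hZ^2+(2+4h^2)Z+h.$$

The right side is positive for $0\le h<h_0$. For $h<0$ it is concave in $Z$. Its values at the two ends of the interval (19) are $-h(1-h^2)$ and $(1+h)^2(4-3h)/4$, and both are positive. Therefore $\Xi>0$. $\blacksquare$
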